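\documentclass[final,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newtheorem{theorem}{Theorem}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Dphi}{\mathcal{D}_{\phi}}
\newcommand{\DCD}{\mathcal{D}_{\mathrm{CD}}}

\begin{document}
\begin{frontmatter}

\title{Proportional covariation is optimal term by term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a probability in a Bayesian network is varied, the other probabilities of the same conditional distribution are usually rescaled by a common factor. Leonelli, G\"orgen and Smith proved that, for single full conditional probability table analyses in any multilinear model, this choice minimizes both the Chan-Darwiche distance and every $\phi$-divergence. We obtain both statements from one short argument. Once a suitable linear function is subtracted from $\phi$, rescaling proportionally increases no term of the sum defining the divergence. The optimality for the Chan-Darwiche distance then follows by taking $\phi$ to be the distance from an interval. The proof needs no decomposition of the divergence, no smoothness or strict convexity of $\phi$ and no positivity of the probabilities.
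\end{abstract}

\begin{keyword}
Bayesian networks \sep CD distance \sep Multilinear models \sep Proportional covariation \sep $\phi$-divergences.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The probabilities of a \textit{Bayesian network} (BN) are rarely known exactly, and a \textit{sensitivity analysis} studies the effect of changing some of them. Each change forces the other entries of the same conditional distribution to \textit{covary}, so that they still sum to one. The usual choice is \textit{proportional covariation}. Chan and Darwiche \cite{CD05} showed that, when one parameter is varied, it minimizes what is now called the \textit{Chan-Darwiche (CD) distance} from the original distribution. Simultaneous changes across a \textit{conditional probability table} (CPT) were then studied in \cite{CD04,Renooij}.

Leonelli, G\"orgen and Smith \cite[Theorems 1 and 2]{LGS} proved that proportional covariation remains optimal for these \textit{single full CPT analyses}, in every multilinear model, for the CD distance as well as for all $\phi$-divergences. They treat the two criteria separately. Each is first expressed through the parameters \cite[Propositions 4 and 5]{LGS}. The CD distance is then minimized by a reduction to one-way analyses and a case distinction. The $\phi$-divergences are minimized by Lagrange multipliers, in a step that inverts the derivative of $\phi$. In later work Leonelli \cite{Leonelli} handled certain non-multilinear models by reduction to the result of Chan and Darwiche, and Leonelli and Riccomagno \cite{LR} used a Pythagorean identity to treat wider classes of variations for the Kullback-Leibler (KL) divergence.

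Closely related results are known for Jeffrey's rule of updating. Among the distributions with prescribed probabilities on a partition, it minimizes every $\phi$-divergence \cite[Theorem 6.1]{DZ} and also the CD distance \cite{CD05}. One could reach the result of \cite{LGS} by constructing a partition on which all covariations agree, identifying the proportional one with Jeffrey's rule, and invoking these two theorems.

In this paper we give a direct proof, which compares two distributions atom by atom. It needs neither an expression for the divergence in the parameters nor a partition, and the CD distance no longer requires its own minimization. The only fact we take for granted is that a convex function has a supporting line at each interior point of its domain. The ingredients are classical. Supporting lines give the usual proof of Jensen's inequality, and their slope plays the role of the multiplier in \cite{LGS}. The invariance of a $\phi$-divergence under linear terms, and the hockey-stick functions $(x-u)^+$, can be found in \cite[Section II-B]{SV}. Our contribution is the way they are combined.

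Sections \ref{sec:models} and \ref{sec:div} recall the models and the divergences. Section \ref{sec:sens} states and proves the two parts of the result. A short discussion closes the paper.

\section{Multilinear parametric models}
\label{sec:models}

Let $\Y$ be a finite set of \textit{atoms} and write $[n]=\{1,\dots,n\}$.

\begin{definition}
A \textit{multilinear model} is a family of probability mass functions $p_\theta$ on $\Y$, indexed by vectors $\theta$ of non-negative parameters, in which each $p_\theta(y)$ is a fixed square-free monomial in $\theta$.
\end{definition}

The parameters that give the distribution of one (conditional) random variable form a \textit{block}. Blocks are disjoint. The entries of a block sum to one, and replacing them by any other probability vector gives another member of the model. In a BN there is one block for each vertex and each configuration of its parents.

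\section{Divergence measures}
\label{sec:div}

Let $p$ and $q$ be probability mass functions on $\Y$. Let $\Phi$ be the class of convex functions $\phi$ on $[0,\infty)$ with $\phi(1)=0$ that are finite except that $\phi(0)=+\infty$ is allowed. Write $\phi_\infty=\lim_{x\to\infty}\phi(x)/x\in(-\infty,+\infty]$.

\begin{definition}
For $\phi\in\Phi$, the \textit{$\phi$-divergence} \cite{AS,Csiszar} is
\begin{equation}
\label{eq:phi}
\Dphi(q,p)=\sum_{y\in\Y}p(y)\,\phi\left(\frac{q(y)}{p(y)}\right),
\end{equation}
with the standard conventions $0\,\phi(0/0)=0$ and $0\,\phi(a/0)=a\,\phi_\infty$ for $a>0$.
\end{definition}

\begin{definition}
The \textit{CD distance} \cite{CD05} is
\[
\DCD(p,q)=\log\max_{y\in\Y}\frac{q(y)}{p(y)}-\log\min_{y\in\Y}\frac{q(y)}{p(y)},
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$.
\end{definition}

Since $p$ and $q$ both sum to one, the smallest ratio is at most $1$ and the largest is at least $1$.

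\section{Sensitivity analysis in multilinear models}
\label{sec:sens}

\subsection{Covariation}

Fix a member $p=p_\theta$ of a multilinear model and $n$ of its blocks, $\Theta_j=\{\theta_{j1},\dots,\theta_{jr_j}\}$ for $j\in[n]$.

\begin{definition}
\label{def:cpt}
Suppose that no monomial of the model contains two parameters from $\Theta_1\cup\dots\cup\Theta_n$. A \textit{single full CPT analysis} varies one parameter of each $\Theta_j$, say $\theta_{j1}$, to a prescribed value $t_j\in[0,1]$. The parameters $\theta_{js}$ with $s>1$ are called \textit{covarying}.
\end{definition}

This is the setting of \cite[Section 4.2 and the proof of Proposition 4]{LGS}. The condition on monomials holds, for instance, for the blocks of one vertex of a BN.

\begin{definition}
A \textit{valid covariation} is a parameter vector $\bar\theta$ that agrees with $\theta$ outside $\Theta_1\cup\dots\cup\Theta_n$ and, on each $\Theta_j$, is a probability vector with $\bar\theta_{j1}=t_j$. The \textit{proportional covariation} $\tilde\theta$ is the valid covariation given by
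\[
\tilde\theta_{js}=c_j\,\theta_{js}\quad(s>1),\qquad c_j=\frac{1-t_j}{1-\theta_{j1}}.
\]
\end{definition}

This formula presupposes $\theta_{j1}<1$. We return to the case $\theta_{j1}=1$ after Theorem \ref{thm:phi}.

\subsection{$\phi$-divergences}

\begin{theorem}
\label{thm:phi}
In a single full CPT analysis of a multilinear model,
\[
\Dphi(p_{\tilde\theta},p)\le\Dphi(p_{\bar\theta},p)
\]
for every valid covariation $\bar\theta$ and every $\phi\in\Phi$.
\end{theorem}

\begin{proof}
Pass from $\bar\theta$ to $\tilde\theta$ one block at a time. Let $q$ and $q'$ be the distributions just before and just after $\Theta_j$ is made proportional. It suffices to show that $\Dphi(q',p)\le\Dphi(q,p)$. If $c_j=0$, then $t_j=1$ leaves no choice in $\Theta_j$ and $q'=q$. So let $c_j>0$.

Every atom $y$ satisfies
\begin{equation}
\label{eq:key}
q'(y)=q(y)\qquad\text{or}\qquad q'(y)=c_j\,p(y).
\end{equation}
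Indeed, the step affects only monomials containing a covarying parameter of $\Theta_j$, and by Definition \ref{def:cpt} all their other factors have their original values.

Let $m$ be the slope of a supporting line of $\phi$ at $c_j$. Replacing $\phi(x)$ by $\phi(x)-m(x-1)$ subtracts $m\sum_y(q(y)-p(y))=0$ from $\Dphi(q,p)$, and likewise leaves $\Dphi(q',p)$ unchanged. We may therefore assume that \emph{$\phi$ attains its minimum at $c_j$}.

Now compare the sums (\ref{eq:phi}) for $q$ and $q'$. By (\ref{eq:key}), each term either stays the same or becomes $p(y)\phi(c_j)$, which is the least value that term can take. This includes the terms with $p(y)=0$, because $\phi$ is bounded below and hence $\phi_\infty\ge0$.
\end{proof}

If $\theta_{j1}=1$, any valid choice in $\Theta_j$ can stand in for the undefined proportional one. In that step $q$ and $q'$ agree wherever $p>0$. They thus give the same total mass to the remaining atoms, and $\Dphi(q',p)=\Dphi(q,p)$.

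\subsection{The Chan-Darwiche distance}

The CD distance is not a $\phi$-divergence. However, a bound on the ratios $q(y)/p(y)$ can be expressed as the vanishing of one.

\begin{theorem}
\label{thm:cd}
In a single full CPT analysis of a multilinear model,
\[
\DCD(p,p_{\tilde\theta})\le\DCD(p,p_{\bar\theta})
\]
for every valid covariation $\bar\theta$. If each $\Theta_j$ has a parameter occurring in an atom with $p(y)>0$, the minimum equals
\begin{equation}
\label{eq:closed}
\log\max_{j\in[n]}\left\{\frac{t_j}{\theta_{j1}},\frac{1-t_j}{1-\theta_{j1}}\right\}
-\log\min_{j\in[n]}\left\{\frac{t_j}{\theta_{j1}},\frac{1-t_j}{1-\theta_{j1}}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $l\le1\le u$ be the smallest and largest ratios $p_{\bar\theta}(y)/p(y)$. We may assume $l>0$ and $u<\infty$, since otherwise $\DCD(p,p_{\bar\theta})=\infty$. Take
\[
\phi(x)=\max\{l-x,\,0,\,x-u\},
\]
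the distance from $x$ to $[l,u]$. Then $\phi\in\Phi$ and $\phi_\infty=1$. So $\Dphi(q,p)\ge0$ for every $q$, with equality exactly when all the ratios $q(y)/p(y)$ lie in $[l,u]$. Equality holds for $q=p_{\bar\theta}$, hence for $q=p_{\tilde\theta}$ by Theorem \ref{thm:phi}. Therefore $\DCD(p,p_{\tilde\theta})\le\log u-\log l$, which proves optimality.

For (\ref{eq:closed}), put $a_j=t_j/\theta_{j1}$. Every ratio $p_{\tilde\theta}(y)/p(y)$ is $1$, some $a_j$ or some $c_j$. If $t_j=\theta_{j1}$, then $a_j=c_j=1$. Otherwise $a_j$ and $c_j$ lie strictly on opposite sides of $1$, and both occur as ratios. Indeed, changing $\Theta_j$ alone alters an atom with $p(y)>0$, so one atom gains mass and another loses it, and the other varied blocks affect neither. The ratios and the numbers in (\ref{eq:closed}) thus form the same set, except possibly for the value $1$, which lies between the extremes of both.
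\end{proof}

The proviso for (\ref{eq:closed}) is tacit in \cite{LGS}. It excludes blocks, such as those of a parent configuration of probability zero, whose variation does not change $p$ at all. Such blocks are simply left out of (\ref{eq:closed}).

The condition on monomials in Definition \ref{def:cpt} cannot be dropped. This was shown in \cite{LR} for the KL divergence, and four atoms suffice to see it for the CD distance.

\begin{example}
Consider the model with atomic probabilities
\[
\theta_{11},\qquad\theta_{12},\qquad\theta_{13}\theta_{21},\qquad\theta_{13}\theta_{22},
\]
where both blocks are initially uniform, and let $t_1=2/3$ and $t_2=1/4$. Proportional covariation gives the ratios $2,1/2,1/4,3/4$ and a CD distance of $\log8$. Setting the first block to $(2/3,1/9,2/9)$ instead gives the ratios $2,1/3,1/3,1$ and a distance of $\log6$.
\end{example}

\section{Discussion}

Both optimality statements rest on the alternative (\ref{eq:key}): when one block is made proportional, all the atoms that change end up with the same ratio to $p$. The argument therefore applies unchanged in two wider settings. Several parameters of a block may be given prescribed values, with $c_j$ the ratio of the new residual mass to the old one. The parameters outside $\Theta_1\cup\dots\cup\Theta_n$ may also have arbitrary exponents. Variations of the first kind are studied in \cite{LR} for the KL divergence, and one-way analyses of the second kind in \cite{Leonelli}.

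When varied blocks share a monomial, (\ref{eq:key}) can fail. The positive results of \cite{LR} for some analyses of this type go beyond the theorem of \cite{LGS} and are not reproved here.

\end{document}
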